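# The Parallel Decomposition Solver on Large Samples: a Tight Rate Independent of the Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Decomposition Solver (PDS) of Hazan, Man and Shashua trains a Support Vector Machine (SVM) on $k$ nodes in $O(\log(1/\epsilon))$ iterations. The hidden constant depends on the training set, and the general bounds on it deteriorate as examples crowd together. We ask what happens to this constant when the sample grows, and show that it stays bounded. For large samples from a regular density and any smooth kernel, with probability $1-\delta$ PDS reaches every accuracy $\epsilon$ within $O((1+k\kappa/\delta)\log(1/\epsilon))$ iterations. Here $\kappa$ is the density of examples near the margin divided by the regularization parameter. The bound does not involve the number of examples, the dimension or the spectrum of the kernel. A dataset in the plane shows that the factor $k\kappa/\delta$ is optimal.

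## 1. Introduction

PDS [6] splits $m$ examples among $k$ nodes. In each iteration every node solves a modified SVM on its own share, and the results are combined in one round of communication. The speed-up estimate in [6] takes the number of iterations to be about $k$, whatever the value of $m$.

The convergence theorem in [6] does not justify this. With the hinge loss the dual problem is not strongly concave, and its linear rate comes from polyhedral geometry. Two nearly parallel examples on different nodes can make that rate arbitrarily slow, and a large sample contains many nearly parallel pairs. We therefore ask: *does PDS slow down when it is given more data from the same source?*

We show that, with the regularization parameter fixed, it does not. Our results are: (i) the SVM dual has quadratic growth on its entire feasible set, with a constant that remains bounded in probability as $m\to\infty$; (ii) PDS therefore converges linearly from the first iteration at a rate free of $m$, even when the nodes draw from different distributions; (iii) when they draw from the same distribution, only about $\sqrt m$ dual variables ever change after the first iteration; and (iv) the rate is optimal jointly in the number of nodes, the margin density and the confidence. In particular, the worst-case iteration count is proportional to $k$, as [6] supposed.

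### 1.1. Previous Work

**Rates free of $m$:** PDS coincides with CoCoA+ [11] with exact local solves and additive aggregation. For the hinge loss, [11] gives $O(1/\epsilon)$ rounds. Its linear rate requires a smooth loss.

**Polyhedral error bounds:** linear rates for the hinge loss follow from [10], and global versions appear in [15, 12] and, for distributed methods, in [9]. They involve Hoffman-type constants of the whole data matrix, which can blow up when two examples approach each other [14, 12].

**Margin-based analysis:** this is the closest work. Shalev-Shwartz and Zhang [14, Sec. 5] analyze stochastic dual coordinate ascent by counting the examples near the margin, an idea we also use. Under a bounded margin density their bound gives a logarithmic number of epochs down to $\epsilon\approx m^{-2}$. Below that level it is sublinear as soon as one example lies on the margin. Gladin and Ibodova [5] turn distances to the margin into a global rate certificate for a given instance, and show that near-degenerate instances are arbitrarily slow. Neither work bounds the probability that a sample is near-degenerate, which is our main task.

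**Random perturbations:** isolation lemmas [2] and smoothed error bounds [1] show that noise removes degeneracy, at a cost polynomial in the size of the instance. Our proof borrows three other ideas: the stability of regularized minimizers [3], perturbing all inputs by an amount invisible in total variation [4], and obtaining non-degeneracy of minimizers from the Hardy–Littlewood covering argument, as in [8].

## 2. PDS on a Random Training Set

Let $\xi_i=(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be the examples. Let $\Phi$ be a feature map into a separable Hilbert space, and put $z(\xi)=y\Phi(x)$ and $z_i=z(\xi_i)$. The SVM hyperplane is

$$w^*=\operatorname*{argmin}_w\ \frac C2\|w\|^2+\frac1m\sum_{i=1}^m(1-\langle w,z_i\rangle)_+ .\tag{1}$$

Write $M=Cm$ and $Qa=\sum_ia_iz_i$. We rescale the dual variables $\alpha$ of [6] to $a=m\alpha\in[0,1]^m$. The dual objective, multiplied by $Cm^2$, is then

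$$J(a)=M\sum_ia_i-\tfrac12\|Qa\|^2 .$$

Every maximizer $a^*$ satisfies $Qa^*=Mw^*$. Let $s_i=M|\langle w^*,z_i\rangle-1|$ be the scaled distance of example $i$ from the margin. Call $d$ *feasible* if $a^*+d\in[0,1]^m$. For feasible $d$, the optimality conditions give

$$G(d):=J(a^*)-J(a^*+d)=\tfrac12\|Qd\|^2+\sum_is_i|d_i| .\tag{2}$$

The nodes hold fixed disjoint index sets $S_1,\dots,S_k$ of size $m/k$. Put $Q_ja=\sum_{i\in S_j}a_iz_i$ and $\|d\|_S^2=\sum_j\|Q_jd\|^2$. In PDS, node $j$ maximizes $\sum_{i\in S_j}\alpha_i-\frac k{2C}\|Q_j\alpha-\mu_j\|^2$ over its own variables, with $\mu_j=Q_j\alpha^{(t)}-\frac1kQ\alpha^{(t)}$. Expanding the square gives the following form.

**Algorithm 1 (PDS [6]).** *Set $a^{(0)}=0$. For $t=0,1,\dots$ choose*

$$a^{(t+1)}\in\operatorname*{argmax}_{a\in[0,1]^m}\ \langle\nabla J(a^{(t)}),a-a^{(t)}\rangle-\frac k2\|a-a^{(t)}\|_S^2 .\tag{3}$$

*Output $w^{(t)}=Qa^{(t)}/M$.*

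The local hyperplane of node $j$ is

$$w_j^{(t+1)}=w^{(t)}+\frac kMQ_j(a^{(t+1)}-a^{(t)}).\tag{4}$$

For $i\in S_j$, the variable $a_i^{(t+1)}$ is $0$ if $\langle w_j^{(t+1)},z_i\rangle>1$, and is $1$ if $\langle w_j^{(t+1)},z_i\rangle<1$.

Write $d^{(t)}=a^{(t)}-a^*$ and $G_t=G(d^{(t)})$. As in [6], accuracy refers to the dual objective, so $T(\epsilon)$ denotes the first $t$ with $G_t\le\epsilon Cm^2$. By (2), this also gives $\frac C2\|w^{(t)}-w^*\|^2\le\epsilon$. Evaluating (1) at $w=0$ shows that $G_0\le Cm^2$.

### 2.1. The Sampling Model

Fix $C$, $k$, $\Phi$ and distributions $\mathcal D_1,\dots,\mathcal D_k$. Let $\mathcal D$ be their average and $\mathcal X$ its support. Let $\bar w$ minimize (1) with the sample mean replaced by the mean under $\mathcal D$, and put $r(\xi)=\langle\bar w,z(\xi)\rangle-1$. We assume:

- **(A1)** The examples are independent. Those in $S_j$ have law $\mathcal D_j$, which has a density that is locally Lipschitz in $x$.
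- **(A2)** $\Phi$ is twice continuously differentiable on $\mathbb R^n$, and $\|z\|\le1$ on $\mathcal X$.
- **(A3)** For some $\eta_0>0$ the band $\mathcal K=\{\xi\in\mathcal X:|r(\xi)|\le\eta_0\}$ is compact, and $\nabla_xr\ne0$ on it.

These imply that $r$ has a continuous density near $0$ (see Lemma 2). Hence there is $\phi>0$ such that

$$\mathcal D(|r|\le u)\le\phi u\quad\text{for all }u>0.$$

We set $\kappa=\phi/C$. This is the only feature of the distributions that enters our rate.

### 2.2. Kernels and the Bias Term

For the Gaussian RBF kernel, (A2) always holds. The band is compact whenever $\eta_0<1$, because the decision function vanishes at infinity. So (A3) asks only that this function have no critical point on the margin.

If $\|z\|\le B$, rescaling gives the same results with $\kappa=\phi B^2/C$. This covers linear and polynomial kernels on bounded data. It also covers the penalized bias of [6, Sec. 2.2], which amounts to appending a constant feature.

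## 3. Convergence Rate Analysis

Let $\Gamma(d)=\|d\|_S^2+\|d\|_2^2$. Define $\Lambda_m\in[0,\infty]$ as the least constant such that

$$\Gamma(d)\le\Lambda_m\,G(d)\quad\text{for every maximizer }a^*\text{ and every feasible }d.$$

**Theorem 1.** *Under (A1)–(A3), for every $\ell>0$,*

$$\limsup_{m\to\infty}\ \Pr(\Lambda_m>\ell)\le c_0\kappa/\ell ,$$

*where $c_0$ is an absolute constant. One may take $c_0=10^6$.*

The proof is in Appendix A. It slides the examples near the margin across it at random speeds, over distances of order $1/m$. This barely changes the law of the sample, and the optimal value is almost convex in the time of the motion. A badly conditioned sample forces large curvature nearby, while the total curvature is bounded by counting the examples that cross the margin. Badly conditioned times are therefore rare.

**Theorem 2.** *Under (A1)–(A3), for every $\delta\in(0,1)$ and all sufficiently large $m$, the following holds with probability at least $1-\delta$:*

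$$T(\epsilon)\le\Big\lceil\Big(2+\frac{4c_0k\kappa}{\delta}\Big)\log\frac1\epsilon\Big\rceil\quad\text{for all }\epsilon\in(0,1).$$

**Proof:** The step from quadratic growth to a linear rate is standard [13]. Since $\|Qd\|^2\le k\|d\|_S^2$, the gain $J(a^{(t+1)})-J(a^{(t)})$ is at least the maximum in (3). Test that maximum at $a^{(t)}-\vartheta d^{(t)}$ with $\vartheta\in[0,1]$. By concavity of $J$,

$$G_{t+1}\le(1-\vartheta)G_t+\frac k2\vartheta^2\|d^{(t)}\|_S^2 .\tag{5}$$

The choice $\vartheta=1/(1+k\Lambda_m)$ yields

$$G_{t+1}\le\Big(1-\frac1{2(1+k\Lambda_m)}\Big)G_t .\tag{6}$$

Now apply Theorem 1 with $\ell=2c_0\kappa/\delta$. □

The term $\|d\|_2^2$ in $\Gamma$ gives a serial result as well. Exact maximization over one random coordinate gains, in expectation, at least

$$\frac1m\max_a\Big\{\langle\nabla J(a^{(t)}),a-a^{(t)}\rangle-\tfrac12\|a-a^{(t)}\|_2^2\Big\}\ge\frac{G_t}{2m(1+\Lambda_m)} .$$

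On the same event, stochastic dual coordinate ascent thus reaches expected accuracy $\epsilon$ in $O((1+\kappa/\delta)\log(1/\epsilon))$ epochs. This holds for every $\epsilon$, including those below the $m^{-2}$ level of [14].

The bandwidth estimate in [6] allows for order $m$ transmitted variables per iteration. If the nodes transmit only changes, far fewer are needed. The proof is in Appendix B.

**Corollary 1.** *Suppose also that $\mathcal D_1=\dots=\mathcal D_k$. There are random variables $A_m$, bounded in probability, with the following properties. At most $A_m\sqrt m$ dual variables ever change after the first iteration. For every $T$, iterations $2,\dots,T$ together make at most $A_m(\sqrt m+T)$ changes of variables.*

## 4. A Slow Dataset in the Plane

The factor $k\kappa/\delta$ is attained with the linear kernel, identically distributed nodes and the standard initialization.

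**Theorem 3.** *Let $k\ge2$, $\kappa\ge1000$ and $0<\delta\le1/8$. There are a value of $C$ and a distribution on $\mathbb R^2\times\{\pm1\}$, common to all nodes, that satisfy (A1)–(A3) with $\Phi(x)=x$ and this $\kappa$, and have the following property. For all sufficiently large $m$, with probability greater than $\delta$,*

$$\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\log(1/\epsilon)}\ge\frac{k\kappa}{8000\,\delta}.$$

The signed examples lie in a cone of angle about $\sqrt{\delta/\kappa}$. With probability greater than $\delta$, two of them lie exactly on the margin and belong to different nodes. These nodes then exchange dual mass very slowly. The details are in Appendix C.

For smooth losses the rate bound of [11] does not grow with $k$. Theorem 3 shows that this fails for the hinge loss however large the sample is, although the population risk is smooth.

## 5. Summary

We have determined the worst-case order of the constant in the linear rate of PDS on large random samples. It is $k\kappa/\delta$, and it does not depend on the number of examples. Two limitations remain. The sample size from which the bounds apply depends on the fixed parameters of the model and on $\delta$, and we have not estimated it. Also, $C$ is fixed as $m$ grows, so the scaling $C\propto1/m$ used in the experiments of [6] is not covered.

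## A. Derivation of the Growth Bound

Let $N(s)=\#\{i:s_i\le s\}$. Let $w^{-I}$ minimize (1) with the loss terms indexed by $I$ deleted.

**Lemma 1.** *$\mathbb E\|w^*-\bar w\|^2\le1/(C^2m)$, and $\|w^{-I}-w^*\|\le|I|/M$.*

**Proof:** If a $C$-strongly convex function has a subgradient $g$ at $w$, its minimizer lies within $\|g\|/C$ of $w$. At $\bar w$, the objective (1) has the subgradient $C\bar w-\frac1m\sum_i1\{r(\xi_i)<0\}z_i$. This has mean zero, by optimality of $\bar w$ and because $\mathcal D(r=0)=0$. Its variance is at most $1/m$. At $w^{-I}$, the objective has a subgradient of norm at most $|I|/m$. □

**Lemma 2.** *Let $\Omega_R$ be the event that $\|w^*-\bar w\|\le m^{-1/3}$ and $N(s)\le10\kappa s$ for all $s\ge R$. Then $\limsup_m\Pr(\Omega_R^c)\to0$ as $R\to\infty$.*

**Proof:** Put $r_w=\langle w,z\rangle-1$. For $w$ near $\bar w$ and small $u$, the set $\mathcal X\cap\{|r_w|\le u\}$ lies in $\mathcal K$. Cover $\mathcal K$ by finitely many boxes, on each of which one partial derivative of $r$ is bounded away from zero. The same then holds for $r_w$. Use a partition of unity and take $r_w$ as a coordinate on each box. This shows that under $\mathcal D_j$ the variable $r_w$ has a density $\psi_j(w,u)$ for small $|u|$, jointly continuous near $(\bar w,0)$. The definition of $\phi$ gives $\frac1k\sum_j2\psi_j(\bar w,0)\le\phi$.

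Fix a small $u_0>0$ and let $\pi_j(u)=\sup_{\|w-\bar w\|\le u_0}\mathcal D_j(|r_w|\le u)$. For $u\le u_0$, continuity gives $\pi_j(u)\le(2\psi_j(\bar w,0)+\phi)u$. For $u>u_0$ we have $\pi_j(u)\le\mathcal D_j(|r|\le2u)$. In both cases

$$\frac1k\sum_j\pi_j(u)\le2\phi u .$$

Let $\Omega=\{\|w^*-\bar w\|\le m^{-1/3}\}$. By Lemma 1, $\Pr(\Omega)\to1$. Take an integer $s$ with $\kappa^{-2}\le s\le m/\kappa$, and put $\nu=\lfloor\sqrt s\rfloor$. Suppose that $\Omega$ holds, $|I|=\nu$, and $s_i\le s$ for all $i\in I$. For large $m$, Lemma 1 then gives $\|w^{-I}-\bar w\|\le u_0$, and $|r_{w^{-I}}(\xi_i)|\le2s/M$ for all $i\in I$. These examples are independent of $w^{-I}$. Summing over ordered $\nu$-tuples,

$$\mathbb E\big[1_\Omega\,N(s)(N(s)-1)\cdots(N(s)-\nu+1)\big]\le\Big(\frac mk\sum_j\pi_j(2s/M)\Big)^\nu\le(4\kappa s)^\nu .$$

Since $\nu\le\kappa s$, the product is at least $(8\kappa s)^\nu$ when $N(s)>9\kappa s$. Hence $\Pr(\Omega,\ N(s)>9\kappa s)\le2^{-\lfloor\sqrt s\rfloor}$. For $s>m/\kappa$ this event is empty. Sum over the integers $s\ge R$, and use $9\lceil s\rceil\le10s$ for real $s\ge9$. □

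**Lemma 3.** *Let $x$ have a locally Lipschitz density $p$, and let $Y$ be a compactly supported $C^1$ vector field. The density $p_\tau$ of $x+\tau Y(x)$ satisfies $\int(\sqrt{p_\tau}-\sqrt p)^2=o(|\tau|)$ as $\tau\to0$.*

**Proof:** By the change of variables formula, $p_\tau=p$ outside a fixed compact set. Inside it, $p_\tau(x)=(1+O(\tau))p(x')$ with $|x'-x|=O(\tau)$. Thus

$$(\sqrt{p_\tau}-\sqrt p)^2/|\tau|\le|p_\tau-p|/|\tau|=O(1).$$

The left side tends to zero where $p>0$. At almost every zero of $p$, the function $p$ is differentiable with gradient zero, so $p_\tau=o(|\tau|)$ there. Dominated convergence finishes the proof. □

### Proof of Theorem 1

We may assume $\ell\ge120\kappa$. Fix $R$. The constants in $O(\cdot)$ and $o(\cdot)$ below may depend on the model, $R$ and $\ell$. They are uniform over the samples, signs and times considered.

**Step 1: a violating direction is concentrated near the margin.** Suppose that $\Omega_R$ holds and $\Lambda_m>\ell$. Then some maximizer and feasible $d$ satisfy

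$$\ell\,G(d)<\Gamma(d)\le2\|d\|_1^2 .\tag{7}$$

We claim that

$$\|d\|_1\le20\kappa R,\qquad\|d\|_1^2\le40\kappa R\,\Gamma(d).\tag{8}$$

If the first bound fails, take $s=\|d\|_1/(20\kappa)>R$. Since $|d_i|\le1$, the indices with $s_i\le s$ carry $\ell_1$-mass at most $N(s)\le\|d\|_1/2$. Then (2) gives $G(d)\ge\|d\|_1^2/(40\kappa)$, contradicting (7).

The first bound and (7) give $G(d)\le R\|d\|_1/3$. So at least half of the mass lies on the indices with $s_i\le R$, of which there are at most $10\kappa R$. The Cauchy–Schwarz inequality gives the second bound.

We record a consequence of (2), (7), (8) and $\|w^*-\bar w\|\le m^{-1/3}$ alone:

$$\sum_{i:\,s_i>\sqrt m}|d_i|=o(\|d\|_1),\qquad |r(\xi_i)|=O(m^{-1/3})\ \text{ whenever }s_i\le\sqrt m .\tag{9}$$

**Step 2: reduction to one random direction.** By compactness of $\mathcal K$, there are orthonormal vectors $e_1,\dots,e_L$ such that the projection $\Pi$ onto their span satisfies $\|z-\Pi z\|^2\le1/(320\kappa R)$ on $\mathcal K$. Draw independent fair signs $\gamma_{jl}$ and $\gamma_i'$, independently of the sample. Set

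$$h_i(\xi)=\gamma_i'+\sum_{l=1}^L\gamma_{jl}\langle e_l,z(\xi)\rangle\qquad(i\in S_j).$$

For fixed $\xi\in\mathcal X$ we have $|h_i(\xi)|\le1+\sqrt L$, and Hoeffding's inequality gives $\Pr(|h_i(\xi)|>u)\le2e^{-u^2/4}$.

For the direction $d$ of Step 1, the sum $X=\sum_ih_i(\xi_i)d_i$ is a linear combination of the signs. Averaging over the signs and using (8) and (9),

$$\mathbb EX^2=\Gamma(d)-\sum_j\|(I-\Pi)Q_jd\|^2\ge\Gamma(d)-\Big(\sum_i|d_i|\,\|z_i-\Pi z_i\|\Big)^2\ge\big(\tfrac78-o(1)\big)\Gamma(d).$$

Also $\mathbb EX^4\le3(\mathbb EX^2)^2$. For large $m$, the Paley–Zygmund inequality shows that with probability at least $1/12$,

$$\Big(\sum_ih_i(\xi_i)d_i\Big)^2\ge\tfrac38\Gamma(d).\tag{10}$$

Given the signs, call a sample in $\mathcal X^m$ *bad* if $\|w^*-\bar w\|\le m^{-1/3}$ and some maximizer and feasible $d$ satisfy (7), (8) and (10). We have shown that for large $m$,

$$\Pr(\Omega_R,\ \Lambda_m>\ell)\le12\Pr(\text{bad}).\tag{11}$$

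**Step 3: a motion that nearly preserves the law.** Fix a bounded open neighborhood $\mathcal O$ of $\mathcal K$ with $\nabla_xr\ne0$ on its closure. For small $\eta>0$, choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $\mathcal O\cap\{|r|<2\eta\}$, equal to $1$ on $\mathcal X\cap\{|r|\le\eta\}$. Keep the labels fixed, and for $|\rho|\le3R$ move the inputs along the straight lines

$$x_i(\rho)=x_i-\frac\rho M\,h_i(\xi_i)\,\chi(\xi_i)\,\frac{\nabla_xr(\xi_i)}{|\nabla_xr(\xi_i)|^2}.$$

For fixed $\eta$, at most $2^{L+1}$ vector fields occur for each label. Condition on the signs. By Lemma 3, the law of each example changes by $o(1/m)$ in squared Hellinger distance. That quantity is subadditive over products. So the total variation distance between the laws of the moved and original samples tends to zero, uniformly in $\rho$ and the signs.

By a diagonal argument this remains true for some sequence $\eta=\eta_m\to0$ with $\eta_m\ge m^{-1/4}$, which we now fix. Call the time $\rho$ bad if the sample at time $\rho$ is bad. Then, uniformly in $\rho$,

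$$\Pr(\rho\text{ is bad})=\Pr(\text{bad})+o(1).\tag{12}$$

Call example $i$ *moving* if $\chi(\xi_i)\ne0$. The expected number of moving examples is at most $2\phi\eta m$. Let $\Omega'$ be the event that the original sample satisfies $\Omega_R$ and has at most $\sqrt\eta\,m$ moving examples. It does not depend on the signs, and $\Pr(\Omega')=\Pr(\Omega_R)-o(1)$. Steps 4–6 take place on $\Omega'$.

**Step 4: the optimal value is almost convex.** Dots denote derivatives in $\rho$. A moving example has $\|\dot z_i\|=O(1/m)$ and $\|\ddot z_i\|=O(1/m^2)$. The constants do not depend on $\eta$, since no derivative of $\chi$ appears. By the chain rule, whenever $\|w-\bar w\|\le m^{-1/3}$,

$$-M\langle w,\dot z_i(\rho)\rangle=(1+o(1))\,h_i(\xi_i)\chi(\xi_i).\tag{13}$$

Let $J_\rho$ be the dual objective at time $\rho$. Only $o(m)$ examples move, so uniformly over $a\in[0,1]^m$ we have $\|Qa\|=O(m)$, $\|\dot Qa\|=o(1)$ and $\|\ddot Qa\|=o(1/m)$. Therefore

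$$|\ddot J_\rho(a)|=\big|\|\dot Qa\|^2+\langle Qa,\ddot Qa\rangle\big|\le\beta_m$$

for a deterministic sequence $\beta_m\to0$. It follows that

$$U(\rho)=\max_aJ_\rho(a)+\beta_m\rho^2/2$$

is convex. Its second derivative is a nonnegative measure $U''$, and

$$\Delta(\rho,\tau):=U(\rho+\tau)+U(\rho-\tau)-2U(\rho)=\int(|\tau|-|u-\rho|)_+\,U''(du).\tag{14}$$

**Step 5: bad times force curvature.** Let $\rho\in[-R,R]$ be bad. In this step $a^*$, $d$, $Q$, $G$, $\Gamma$ and $s_i$ refer to the sample at time $\rho$. Put

$$D=\dot J_\rho(a^*+d)-\dot J_\rho(a^*)=-\langle Qa^*,\dot Qd\rangle-\langle Qd,\dot Q(a^*+d)\rangle .$$

The last term is $o(\|d\|_1)$. By (13), the first is $\sum_ih_i(\xi_i)\chi(\xi_i)d_i+o(\|d\|_1)$.

Apply (9) to the moved sample. An index with $s_i\le\sqrt m$ has $|r(\xi_i)|=O(m^{-1/3})$, which is at most $\eta$ for large $m$. For such an index $\chi(\xi_i)=1$ and $h_i(\xi_i)=h_i(\xi_i(\rho))+o(1)$. The remaining indices carry mass $o(\|d\|_1)$. Hence

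$$D=\sum_ih_i(\xi_i(\rho))\,d_i+o(\|d\|_1).$$

By (8) and (10), $|D|\ge\frac12\sqrt{\Gamma(d)}$ for large $m$.

Take $\tau$ with the sign of $D$ and $|\tau|=4\sqrt{\Gamma(d)}/\ell$. By (7) and (8), $0<|\tau|\le80\sqrt2\,\kappa R/\ell<R$. Test the maximum at time $\rho+\tau$ with $a^*+d$, and at time $\rho-\tau$ with $a^*$. The Taylor remainders total at most $\beta_m\tau^2$, which the added term in $U$ cancels. This gives

$$\Delta(\rho,\tau)\ge\tau D-G(d)\ge\Gamma(d)/\ell=\ell\tau^2/16 .$$

By (14), $\rho$ is the center of an open interval $I\subset(-2R,2R)$ with $U''(I)\ge\ell|I|/32$. The Vitali covering lemma, followed by (14), gives

$$\operatorname{Leb}\{\rho\in[-R,R]:\rho\text{ is bad}\}\le\frac{96}\ell\,U''\big((-2R,2R)\big)\le\frac{96}{\ell R}\,\Delta(0,3R).\tag{15}$$

**Step 6: the total curvature is small.** Now $w^*$, $s_i$ and $N$ refer to the original sample. Put $v_i(\rho)=M(1-\langle w^*,z_i(\rho)\rangle)$, so that $|v_i(0)|=s_i$. By weak duality,

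$$\max_aJ_\rho(a)\le\tfrac12\|Mw^*\|^2+\sum_iv_i(\rho)_+ ,$$

with equality at $\rho=0$.

For each of the $o(m)$ moving examples, $v_i(\pm3R)=v_i(0)\pm3R\,\dot v_i(0)+O(1/m)$, and $|\dot v_i(0)|\le2|h_i(\xi_i)|$ by (13). For the other examples $v_i$ is constant. The identity $(v+b)_++(v-b)_+-2v_+=(|b|-|v|)_+$ yields

$$\Delta(0,3R)\le\sum_i\big(6R|h_i(\xi_i)|-s_i\big)_++o(1).$$

On $\Omega'$ we have $N(s)\le10\kappa(s+R)$ for all $s\ge0$. Averaging over the signs,

$$\mathbb E\,\Delta(0,3R)\le\int_0^\infty2e^{-s^2/(144R^2)}N(s)\,ds+o(1)\le1700\,\kappa R^2+o(1).\tag{16}$$

**Step 7: conclusion.** Average (12) over $\rho\in[-R,R]$, and use (15) and (16) on $\Omega'$. This gives

$$\Pr(\text{bad})\le81600\,\kappa/\ell+\Pr(\Omega_R^c)+o(1).$$

By (11),

$$\limsup_m\Pr(\Lambda_m>\ell)\le10^6\kappa/\ell+13\limsup_m\Pr(\Omega_R^c).$$

Let $R\to\infty$ and apply Lemma 2. □

## B. Derivation of the Communication Bound

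We prove Corollary 1. By Lemma 2, $N(s)\le O_P(1)(1+s)$ uniformly in $s\ge0$. By the rule following (4), an index $i\in S_j$ can have $a_i^{(t)}\ne a_i^*$ only if $s_i\le M\|w_j^{(t)}-w^*\|$. Put $b_t=M\max_j\|w_j^{(t)}-w^*\|$.

The hyperplane $w_j^{(1)}$ is the SVM of $m/k$ independent examples from $\mathcal D$. Lemma 1 therefore gives $b_1=O_P(\sqrt m)$. Since $w^{(1)}$ is the average of the $w_j^{(1)}$, equation (2) gives

$$G_1\le b_1^2/2+b_1N(b_1)=O_P(m).$$

For $t\ge1$, equation (4) gives

$$b_{t+1}\le\|Qd^{(t)}\|+k\|d^{(t+1)}\|_S+k\|d^{(t)}\|_S\le3k\sqrt{\Lambda_mG_t}.$$

By Theorem 1 and (6), $\sum_{t\ge1}b_t=O_P(\sqrt m)$. At most $N(\sup_tb_t)=O_P(\sqrt m)$ variables ever change after the first iteration. The number of changes in iterations $2,\dots,T$ is at most $2\sum_{t\le T}N(b_t)\le O_P(1)(\sqrt m+T)$, uniformly in $T$. □

## C. Derivation of the Lower Bound

We prove Theorem 3.

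**The distribution.** Let $\zeta,\zeta'$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Their variance is $v=1/3-2/\pi^2>0.13$. Let $y$ be an independent fair sign, and let $x=yz$, where

$$z=(p,q)=\big(\tfrac12+\sigma\zeta,\ \theta\zeta'\big),\qquad0<\sigma\le\tfrac18,\qquad\theta^2=\frac{16\delta}{v\kappa}\le\frac\delta8 .$$

Set $C=\frac12\mathbb E[p\,1\{\zeta<0\}]\in[\frac3{32},\frac18]$. The population optimality condition then holds at $\bar w=(2,0)$. So $r=2\sigma\zeta$, assumptions (A1)–(A3) hold, and the least valid $\phi$ is $1/\sigma$. By continuity we can choose $\sigma$ with $1/(C\sigma)=\kappa$. The Hessian of the population hinge loss at $\bar w$ is

$$H=\frac1{2\sigma}\operatorname{diag}\big(\tfrac14,\ v\theta^2\big),\qquad\text{so that } H_{22}/C=8\delta .$$

Almost surely no two of the $z_i$ are parallel and no three are collinear. Then the margin of any hyperplane contains at most two examples, and these are linearly independent. The global and local dual maximizers are therefore unique.

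**Two examples lie on the margin with probability of order $\delta$.** Shear the data to $(p_i+\tau q_i,\,q_i)$ for $0\le\tau\le b/\sqrt m$, where $b>0$ is fixed. In the variable $u=(w_1,w_2+\tau w_1)$, the sheared SVM minimizes

$$F_\tau(u)=\frac C2\big(u_1^2+(u_2-\tau u_1)^2\big)+\frac1m\sum_i(1-\langle u,z_i\rangle)_+ .$$

Its minimizer $u(\tau)$ is semialgebraic in $\tau$, and Lipschitz by strong convexity. With Lemma 1, this gives $u(\tau)=\bar w+o_P(1)$ uniformly in $\tau$. We compute the displacement of $u_2$ in two ways.

First, the path stays, on each of finitely many time intervals, in one face of the arrangement of lines $\langle u,z_i\rangle=1$. The loss is affine on a face. Differentiating the optimality condition along the face shows that $\dot u$ equals the projection of $(0,2)$ onto the direction space of the face, up to a uniform $o_P(1)$. At a vertex, $\dot u=0$. On an edge or in a cell, $\dot u_2\ge2(1-\delta)-o_P(1)$, because $q_i^2/p_i^2\le8\theta^2\le\delta$. If $f$ is the fraction of time spent at vertices, then

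$$\sqrt m\,\big(u_2(b/\sqrt m)-u_2(0)\big)\ge2b(1-f)(1-\delta)-o_P(1).\tag{17}$$

Second, for fixed $g\in\mathbb R^2$ and $b'\in\{0,b\}$,

$$m\big[F_{b'/\sqrt m}(\bar w+g/\sqrt m)-F_{b'/\sqrt m}(\bar w)\big]=\langle Z_m,g\rangle-2Cb'g_2+\tfrac12g^\top(H+CI)g+o_P(1).$$

Here $Z_m=O_P(1)$ is $\sqrt m$ times the subgradient at $\bar w$ from Lemma 1. To verify the expansion, subtract from each hinge term its linearization at $\bar w$. The remainder is $O(m^{-1/2})$ and is nonzero with probability $O(m^{-1/2})$. The sum of the remainders thus has variance $O(m^{-1/2})$, and its mean tends to $\frac12g^\top Hg$.

We use the Basic Corollary of [7]. It states that if convex random functions equal $\frac12g^\top Vg+\langle Y_m,g\rangle+o_P(1)$ at each $g$, with $V\succ0$ and $Y_m=O_P(1)$, then their minimizers are $-V^{-1}Y_m+o_P(1)$. Applying it to both values of $b'$ and subtracting,

$$\sqrt m\,\big(u_2(b/\sqrt m)-u_2(0)\big)=\frac{2b}{1+8\delta}+o_P(1).\tag{18}$$

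Since $1/(1+8\delta)\le1-4\delta$, equations (17) and (18) give $\liminf_m\mathbb Ef\ge3\delta$.

The square root of the density of $z$ is Lipschitz with compact support, and the shear preserves area. So the shear changes the law of an example by $O(\tau^2)$ in squared Hellinger distance, and the law of the sample by $O(b)$ in total variation. Choose $b$ so that the latter is at most $\delta/2$. Then the unsheared SVM has two examples on its margin with probability at least $2.5\delta-o(1)$.

By exchangeability, these two examples belong to different nodes with conditional probability at least $1-1/k\ge1/2$. For large $m$ the resulting event has probability greater than $\delta$. We work on it and call the two examples $1$ and $2$.

**The final recursion.** Almost surely $0<a_1^*,a_2^*<1$. To see this, fix the set $B$ of margin errors. Then $a_1^*$ and $a_2^*$ are rational functions of the data, determined by

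$$\langle w^*,z_1\rangle=\langle w^*,z_2\rangle=1,\qquad a_1^*z_1+a_2^*z_2=Mw^*-\sum_{i\in B}z_i .$$

Scaling all the data by a common factor shows that neither function is constant. Each therefore takes the values $0$ and $1$ only on a null set.

Since $\|d^{(t)}\|_S\le m$ and $\vartheta$ in (5) is arbitrary, $G_t\to0$. Hence $a^{(t)}\to a^*$, and $w_j^{(t)}\to w^*$ by (4). From some time $t_0$ on, $d_i^{(t)}=0$ for $i>2$, and the first two variables lie in $(0,1)$.

Let $\omega$ be the angle between $z_1$ and $z_2$, and put $E_i^{(t)}=\|z_i\|d_i^{(t)}$. Each of the two examples lies on the margin of its own node's local hyperplane. By (4), for $t\ge t_0$,

$$E_1^{(t+1)}=E_1^{(t)}-\frac1k\big(E_1^{(t)}+E_2^{(t)}\cos\omega\big),$$

and symmetrically for $E_2$. Each iteration thus multiplies $E_1-E_2$ by $1-(1-\cos\omega)/k$. Moreover, (2) gives

$$G_t\ge\tfrac14(1-\cos\omega)\big(E_1^{(t)}-E_2^{(t)}\big)^2 .\tag{19}$$

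**The slow component is almost surely nonzero.** Fix $t_0$. Fix also the position of every example (inside, on or outside the margin) at the optimum and in each local problem up to time $t_0$. There are countably many such choices. For each choice, $a^*$ and $a^{(t_0)}$ are rational functions of the data. The denominators of $a^{(t_0)}$ are products of Gram determinants of one or two examples *from a single node*.

Suppose that $E_1^{(t_0)}=E_2^{(t_0)}$ on a set of positive measure within one choice. Then

$$\|z_1\|^2\big(d_1^{(t_0)}\big)^2=\|z_2\|^2\big(d_2^{(t_0)}\big)^2$$

is an identity of rational functions. Unless both sides vanish, the irreducible real polynomial $p_1^2+q_1^2$ occurs to an odd power on the left and to an even power on the right. So both sides vanish, and $a^{(t_0)}=a^*$ on that set.

It follows that $\langle w^{(t_0)},z_1\rangle=\langle w^{(t_0)},z_2\rangle=1$ are identities of rational functions. Examples $1$ and $2$ lie on different nodes, so no denominator of $w^{(t_0)}$ vanishes at a generic point of the subspace $z_2=2z_1$. At such a point the two identities contradict each other.

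**Conclusion.** We have $\omega\le16\theta/3$, so $0<1-\cos\omega\le15\theta^2<1/4$. By (19), almost surely on our event there is $c>0$ with $G_t\ge c\,(1-15\theta^2/k)^{2t}$ for all $t\ge t_0$. Using $-\log(1-u)\le2u$ for $0\le u\le1/2$,

$$\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\log(1/\epsilon)}\ge\frac k{60\,\theta^2}=\frac{v\,k\kappa}{960\,\delta}\ge\frac{k\kappa}{8000\,\delta}.\qquad\square$$
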